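\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,xspace}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\safemac}{\textsc{SafeMaC}\xspace}
\newcommand{\macopt}{\textsc{MaCOpt}\xspace}
\newcommand{\goose}{\textsc{GoOSE}\xspace}
\newcommand{\greedy}{\textsc{Greedy}\xspace}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1.}}

\title{A Short Proof of Near-Optimal Safe Coverage Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In safe coverage control, a team of agents must cover an unknown density
without violating an unknown constraint. The main theorem of Prajapat,
Turchetta, Zeilinger and Krause says that their algorithm \safemac stays safe
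and reaches a $(1-1/e)$-optimal placement, up to a chosen tolerance, within an
explicit number of rounds. We give a short proof of this theorem. It uses two
elementary lemmas and imports only a standard confidence bound. It needs no
regret decomposition, no analysis of phases and no convergence theory for safe
sets. The bound on density measurements is unchanged, and the bound on
constraint measurements no longer depends on the size of the safe region. We
also repair two defects of the printed statement, one for small noise and one
for agents with unequal safe sets, and give a counterexample for each.
\end{abstract}

\section{Introduction}

Robots that monitor an unfamiliar area have to learn where the events of
interest occur, and have to do so without entering dangerous locations.
Prajapat et al.~\cite{safemac} formalized this task as safe multi-agent
coverage control. Their main result \cite[Theorem~2]{safemac} states that the
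algorithm \safemac is safe throughout its run and finds a near-optimal
placement in finite time.

Their proof addresses three difficulties: (\textit{i}) the greedy placement is
computed from an \emph{estimated density}, which they handle by a recursion on
per-agent regrets; (\textit{ii}) the algorithm \emph{alternates between
phases}, so they bound each coverage phase and then merge the bounds;
(\textit{iii}) \emph{exploration must end}, for which they extend the
convergence theory of \goose \cite[Lemmas~10--18]{goose} to several agents.
This takes about a dozen lemmas besides the imported ones.

We show that all three constructions can be dropped. \textbf{Firstly}, the
upper confidence bound is itself a nonnegative density, for which the
placement is exactly greedy. The classical greedy bound therefore applies, and
we need it only in the last round. \textbf{Secondly}, the algorithm measures
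only when its confidence intervals are wide. One determinant inequality limits
how often this can happen, for the density and the constraint alike, however
the phases interleave. \textbf{Finally}, it is enough that the algorithm
cannot idle, and this follows by looking at the first location at which the
optimistic expansion leaves the pessimistic set. The tools have precedents,
notably in \cite{cucb,macdt,sagempc}, which we credit in
Section~\ref{sec:related}. Our contribution is to reduce the whole theorem to
them.

The original proof takes two things for granted: that its confidence intervals
are valid, and that agents in one batch have the same optimistic region. On
every run where both hold, we prove the original conclusion for the original
algorithm and constants. Either can fail, and then the printed theorem can fail
too (Section~\ref{sec:examples}). We cover these cases as well, by enlarging
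one constant when the noise is small and by adding a rule for batches with
unequal regions.

\section{Problem Statement}

We use the setting of \cite{safemac}. Appendix~\ref{app:def} matches our
notation with theirs.

\mypar{Coverage control}
There are $N$ agents on a finite undirected graph with vertex set $V$. An agent
at $x$ senses a set $D(x)\subseteq V$. Put $D(X)=\bigcup_{x\in X}D(x)$ and
$C_D=\max_x|D(x)|/|V|$. The coverage of a function $\psi$ within a region $S$
is
\[
F(X;\psi,S)=\frac1{|V|}\sum_{v\in D(X)\cap S}\psi(v).
\]
The function to be covered is a density $\rho\ge0$.

\mypar{Safety}
A location $v$ is safe if $q(v)\ge0$, where $q$ is $L_q$-Lipschitz for a metric
$d$. Agent $i$ starts at a safe location $x_0^i$. Call $z$ a
\emph{$\psi$-witness} for $v$ if $\psi(z)\ge L_q\,d(v,z)$. The \emph{closure}
$\cl_\psi(S)$ is obtained from $S$ by repeatedly adding a vertex that has both
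a neighbor and a $\psi$-witness in the current set. It is the smallest superset
of $S$ to which nothing can be added. Hence it is idempotent and monotone in
both $\psi$ and $S$. It is connected if $S$ is. The region that a set $B$ of
agents can safely reach with margin $\epsilon$ is
\[
\bar R_\epsilon(X_0^B)=\bigcup_{i\in B}\bar R^i_\epsilon,
\qquad \bar R^i_\epsilon=\cl_{q-\epsilon}(\{x_0^i\}).
\]

Given one set for each agent, join two agents when their sets meet. The
connected components of this graph are the \emph{batches} of those sets. Fix a
margin $\epsilon_q\ge0$ and let $\mathcal B$ be the batches of the sets
$\bar R^i_{\epsilon_q}$. The benchmark is
\[
\OPT=\sum_{B\in\mathcal B}F\bigl(X_\star^B;\rho,\bar R_{\epsilon_q}(X_0^B)\bigr),
\]
where $X_\star^B$ maximizes its term among subsets of
$\bar R_{\epsilon_q}(X_0^B)$ of size at most $|B|$.

\mypar{Unknown density and constraint}
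The agents learn $\rho$ and $q$ from shared measurements, taken in synchronous
rounds of at most $N$ each. A measurement of $f\in\{\rho,q\}$ carries
independent $\mathcal N(0,\sigma_f^2)$ noise.

\section{Background}\label{sec:background}

This section recalls the statistical model and the one result that we import.
Throughout, $f\in\{\rho,q\}$.

\mypar{Assumptions}
The function $f$ has norm at most $B_f$ in the reproducing kernel Hilbert space
of a kernel $k=k^f$ with $k(v,v)\le1$. After $n$ rounds \emph{in which $f$ was
measured}, the Gaussian process posterior is
\[
\mu_n(v)=\mathbf k(v)^\top(K+\sigma_f^2I)^{-1}y,\qquad
k_n(v,v')=k(v,v')-\mathbf k(v)^\top(K+\sigma_f^2I)^{-1}\mathbf k(v').
\]
Here $y$ lists the measurements, $K$ is the kernel matrix of their locations,
and $\mathbf k(v)$ lists the kernel values between these locations and $v$.
Write $s_n^2(v)=k_n(v,v)\le1$. The information capacity $\gamma^f_m$ is the
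maximum of $\frac12\log\det(I+\sigma_f^{-2}K)$ over lists of at most $m$
locations, repetitions allowed.

\mypar{Confidence intervals}
Fix a positive nondecreasing sequence $\beta^f_n$. After $n$ rounds, the
current interval $[l^f(v),u^f(v)]$ is the intersection of the intervals
$\mu_j(v)\pm(\beta^f_{j+1})^{1/2}s_j(v)$ for $0\le j\le n$. Its width satisfies
\begin{equation}\label{eq:width}
\omega^f(v):=u^f(v)-l^f(v)\le2(\beta^f_{n+1})^{1/2}s_n(v).
\end{equation}
Let $E$ be the event that $l^f\le f\le u^f$ everywhere, at all times, for both
functions. On $E$ our proofs are deterministic.

To bound $\Pr(E)$ we use \cite[Theorem~2]{aps}, which reads as follows. Let
$y_j=\langle\theta,\phi_j\rangle+\eta_j$ in a Euclidean space, with predictable
$\phi_j$ and conditionally $R$-sub-Gaussian $\eta_j$. For $\lambda>0$ put
$M=\lambda I+\sum_{j\le m}\phi_j\phi_j^\top$ and
$\hat\theta=M^{-1}\sum_{j\le m}y_j\phi_j$. With probability at least
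$1-\delta'$, for all $m\ge0$,
\[
\|\hat\theta-\theta\|_M\le\sqrt\lambda\,\|\theta\|
+R\sqrt{\log\det(M/\lambda)+2\log(1/\delta')}.
\]
Since $V$ is finite, we can write $k(v,v')=\langle\phi(v),\phi(v')\rangle$ and
$f=\langle\theta,\phi\rangle$ with $\|\theta\|\le B_f$. For
$\lambda=R^2=\sigma_f^2$ we have $\mu_n=\langle\hat\theta,\phi\rangle$,
$s_n=\sigma_f\|\phi\|_{M^{-1}}$ and $\det(M/\lambda)=\det(I+\sigma_f^{-2}K)$.
By Cauchy--Schwarz,
$|f-\mu_n|\le\bigl(B_f+(2\gamma^f_{Nn}+2\log(1/\delta'))^{1/2}\bigr)s_n$.
Taking $\delta'=\delta/2$ for each function gives $\Pr(E)\ge1-\delta$ for
\begin{equation}\label{eq:beta}
(\beta_n^f)^{1/2}=B_f+\max\{4\sigma_f,\sqrt2\}\,
\sqrt{\gamma^f_{Nn}+1+\log(1/\delta)}.
\end{equation}
The choice in \cite{safemac} has $4\sigma_f$ in place of the maximum. The two
agree when $\sigma_f^2\ge1/8$.

\section{\macopt and \safemac}

Both algorithms are due to \cite{safemac}. They take a tolerance
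$\epsilon_\rho\ge0$ and break ties by a fixed rule.

\subsection{\macopt: the unconstrained case}

\mypar{Greedy placement}
$\greedy(B,S)$ places the agents of $B$ one at a time. Agent $i$ receives the
location $x^i\in S$ that maximizes $\sum_{v\in D^{i-}}u^\rho(v)$. Here the
\emph{cell} $D^{i-}$ is the part of $D(x^i)\cap S$ not covered by earlier
agents of $B$.

\mypar{Sampling and stopping}
The \emph{goal} $x^{g,i}$ of agent $i$ maximizes $\omega^\rho$ over its cell,
and $\omega_i$ denotes the maximum. An empty cell gives no goal and
$\omega_i=0$. Put $w=C_D\sum_{i=1}^N\omega_i$. In round $t$, \macopt computes
$X_t=\greedy([N],V)$. It returns $X_t$ if $w\le\epsilon_\rho$, and otherwise
measures $\rho$ at the goals.

\subsection{\safemac: the constrained case}

\mypar{Safe sets}
Agent $i$ keeps a pessimistic set $P^i$ and a set $U^i\supseteq P^i$ of
locations that are pessimistically or optimistically safe. Put
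$U^B=\bigcup_{i\in B}U^i$. Agents travel only inside $\bigcup_jP^j$.

\mypar{Safe expansion}
A \emph{target} of agent $i$ is a point $v\in U^i\setminus P^i$ with no
$l^q$-witness in $P^i$. An \emph{expander} is a point $z\in P^i$ with
$\omega^q(z)>\epsilon_q$ that is a $u^q$-witness for some target. The routine
$\mathrm{SE}(i)$ measures $q$ at one expander, if there is any. A heuristic
$h_t$ guides the choice of expander, and this choice plays no role in the
proof.

\mypar{Batches}
Let $A^i$ be the set of goals that agent $i$ may visit. In \cite{safemac},
$A^i=P^i$, and an agent whose goal lies outside $A^i$ runs $\mathrm{SE}(i)$.
This can stall if the goal lies in $U^B\setminus U^i$, where $B$ is the batch
of $i$. We therefore add a \emph{hand-over rule}:
\begin{itemize}
\item If $P^j=U^j$ for all $j\in B$, then $A^i=U^B$.
\item Otherwise $A^i=P^i$, and if $P^i=U^i$, a call to $\mathrm{SE}(i)$ is
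replaced by $\mathrm{SE}(j)$ for some $j\in B$ with $P^j\ne U^j$.
\end{itemize}
When $U^i=U^B$ for all $i\in B$, the rule changes nothing: $A^i=P^i$ in both
cases, and an agent with $P^i=U^i$ never calls $\mathrm{SE}$.

\begin{algorithm}[ht]
\caption{\safemac}\label{alg}
\begin{algorithmic}[1]
\State $P^i\gets\{x_0^i\}$ and $U^i\gets V$ for all $i$
\For{$t=1,2,\dots$}
  \State $\mathcal B_t\gets$ the batches of $U^1,\dots,U^N$
  \State $X_t^B\gets\greedy(B,U^B)$ for all $B\in\mathcal B_t$; compute the
         goals and $w$
  \If{$w\le\epsilon_\rho$}
    \State $Z^i\gets(D(x^i)\cap U^B)\setminus A^i$ for all
           $B\in\mathcal B_t$ and $i\in B$
    \State \textbf{if} every $Z^i$ is empty \textbf{then return}
           $(X_t^B)_{B\in\mathcal B_t}$
    \State replace each goal $x^{g,i}$ by a maximizer of $\omega^q$ on $Z^i$
           (no goal if $Z^i=\emptyset$)
  \EndIf
  \If{every goal $x^{g,i}$ lies in $A^i$} \Comment{density round}
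    \State measure $\rho$ at the goals; update $l^\rho,u^\rho$
  \Else \Comment{constraint round}
    \State call $\mathrm{SE}(i)$ for each $i$ with $x^{g,i}\notin A^i$; then
           update $l^q,u^q$
    \State $(P^i,U^i)\gets\bigl(\cl_{l^q}(P^i),\
           \cl_{l^q}(P^i)\cup\cl_{u^q-\epsilon_q}(P^i)\bigr)$ for all $i$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis}

We now state the guarantees. Both hold on $E$ for arbitrary positive
nondecreasing sequences $\beta^f$, including those of \cite{safemac}. In
particular, \emph{with the choice \eqref{eq:beta} they hold with probability at
least $1-\delta$}. Let $t^\star_\rho$ and $t^\star_q$ be the smallest positive
integers $n$ such that, respectively,
\begin{equation}\label{eq:tstar}
n\epsilon_\rho^2\ge
\frac{8C_D^2N^2\beta^\rho_n\gamma^\rho_{Nn}}{\log(1+N\sigma_\rho^{-2})}
\qquad\text{and}\qquad
n\epsilon_q^2\ge\frac{8\beta^q_n\gamma^q_{Nn}}{\log(1+\sigma_q^{-2})}.
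\end{equation}
The claims about stopping presuppose that these integers exist. They do for
positive tolerances and the choice \eqref{eq:beta}, since
$\gamma^f_m\le\frac{|V|}2\log(1+m\sigma_f^{-2})$.

\mypar{\macopt}
The unconstrained guarantee \cite[Theorem~1 and Corollary~1]{safemac} is a
by-product of our two lemmas (proof in Appendix~\ref{app:macopt}).

\begin{theorem}\label{thm:macopt}
Let $X_\star$ maximize $F(\cdot\,;\rho,V)$ among sets of at most $N$ locations.
On $E$, the first $T$ rounds of \macopt satisfy
\[
\sum_{t=1}^T\Bigl[\bigl(1-\tfrac1e\bigr)F(X_\star;\rho,V)-F(X_t;\rho,V)\Bigr]
\le\sqrt{\frac{8C_DNT\beta^\rho_T\gamma^\rho_{NT}}{\log(1+N\sigma_\rho^{-2})}}.
\]
After fewer than $t^\star_\rho$ rounds of measurement, it returns a placement
with coverage at least $(1-1/e)F(X_\star;\rho,V)-\epsilon_\rho$.
\end{theorem}

\mypar{\safemac}
The main theorem is the following (proof in Appendix~\ref{app:safemac}).

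\begin{theorem}\label{thm:safemac}
On $E$, for any heuristic $h_t$, every location visited by an agent of \safemac
is safe. The algorithm stops in a round $t\le t^\star_q+t^\star_\rho$, and its
output satisfies
\begin{equation}\label{eq:main}
\sum_{B\in\mathcal B_t}F\bigl(X_t^B;\rho,\bar R_0(X_0^B)\bigr)\ge
\Bigl(1-\frac1e\Bigr)\sum_{B\in\mathcal B}
F\bigl(X_\star^B;\rho,\bar R_{\epsilon_q}(X_0^B)\bigr)-\epsilon_\rho.
\end{equation}
\end{theorem}

Inequality \eqref{eq:main} and the integer $t^\star_\rho$ are those of
\cite[Theorem~2]{safemac}. There, the right side of the condition defining
$t^\star_q$ has the extra factor $|\bigcup_i\bar R_0^i|\ge1$, so our time bound
implies theirs.

The proof does not pass through Theorem~\ref{thm:macopt}.
Lemma~\ref{lem:greedy} shows that the output is near-optimal whenever the
algorithm stops. Lemma~\ref{lem:budget} bounds the number of rounds that take a
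measurement. Before the algorithm stops, at most one round takes none.

\section{Examples}\label{sec:examples}

This section shows why the printed statement needs the two repairs. The proofs
do not depend on it. In both examples $d$ is the discrete metric, $D(x)=\{x\}$,
and $k^q$ is the identity matrix.

\mypar{Small noise}
Let $V$ be an edge $ab$, with one agent starting at $a$. Take $q(a)=0$,
$q(b)=-\sigma$, $L_q=\sigma_q=\sigma\le1$ and $\rho=0$. Let $k^\rho$ be diagonal
with entries $1/4,1$ at $a,b$. Set $B_q=B_\rho=1$,
$\epsilon_q=\epsilon_\rho=1/2$ and $\delta=0.01$. The agent's goal is $b$ and
$w\ge1$, so it first measures $q$ at $a$. It observes $\sigma\xi$ with $\xi$
standard normal, after which
\[
l^q(a)\ge\frac{\sigma\xi}{1+\sigma^2}
-\frac{(\beta_2^q)^{1/2}\sigma}{\sqrt{1+\sigma^2}}.
\]
With the factor $4\sigma_q$ of \cite{safemac}, $\beta_2^q\to1$ as $\sigma\to0$.
The right side then exceeds $L_q$ with probability tending to
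$\Pr(\xi>2)>0.02>\delta$. In that case the agent moves to the unsafe location
$b$.

\mypar{Unequal regions}
Let $V$ be the path $b,a,c$, with agents 1 and 2 starting at $a$ and $b$. Take
$q=0$, $L_q=\epsilon_q=1$, $B_q=B_\rho=2$ and $\epsilon_\rho=0.1$. Let $\rho$
be the indicator of $b$, and let $k^\rho$ be diagonal with entries $1,1/2,1/4$
at $a,c,b$. Then $\OPT=1/3$. \greedy gives the agents the locations and goals
$a$ and $c$, with $w>\epsilon_\rho$.

Suppose the hand-over rule is absent. Agent 1 never measures $q$, so
$u^q(a)\ge2$ and $U^1=V$ forever. On $E$, agent 2 keeps $P^2=\{b\}$, so no
density round occurs. The placement never changes, its coverage is zero, and
\eqref{eq:main} fails in every round.

\section{Related work}\label{sec:related}

The problem, the algorithms and the theorems come from \cite{safemac}. We know
of no other proof of the \safemac theorem. The ideas that we use come from the
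following areas.

\mypar{Bayesian optimization}
Bounding posterior variances by the information capacity goes back to Srinivas
et al.~\cite{gpucb}. Lemma~\ref{lem:budget} is a batched form of their bound.
Its determinant--trace step appears in work on combinatorial bandits
\cite{c2ucb,oetomo} and in \cite[Appendix~F]{safemac}. The scaling $\beta$ in
\cite{safemac} is based on \cite{cg}, whose bound needs a regularizer of at
least one. Fiedler et al.~\cite{fiedler} discuss this condition and bounds that
avoid it.

\mypar{Coverage control and submodular optimization}
The greedy argument in Lemma~\ref{lem:greedy} is that of Nemhauser, Wolsey and
Fisher~\cite{nwf}. The per-agent regrets of \cite{safemac} follow Yue and
Guestrin~\cite{yue}. We instead apply the approximation guarantee to the upper
confidence bound, as Chen, Wang and Yuan~\cite{cucb} do for combinatorial
bandits. Zhang, Ma and Li~\cite{macdt} use this device for coverage control,
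but their analysis does not treat safety.

\mypar{Safety}
The comparison of estimated and true reachable sets in Step~1 of
Appendix~\ref{app:safemac} is standard \cite{safeopt,safemdp,goose}. The
closest work to our termination argument is that of Prajapat et
al.~\cite{sagempc}, for one agent in a continuous domain. They count
measurements taken at wide intervals, which already removes the dependence on
the size of the safe region in that setting. They also show by a boundary
argument that such a measurement is available until exploration is complete.
Step~2 is a discrete counterpart of that argument, and it replaces the
completeness lemmas of \cite{goose}.

\section{Conclusion}

The guarantee for \safemac follows from the greedy bound in the final round and
a count of wide measurements in the earlier ones. The argument keeps the
original constant for the density and improves the bound for the constraint.
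Like the original theorem, it counts rounds rather than distance traveled, and
it needs known bounds on the norms and on the Lipschitz constant.

\appendix

\section{Definitions}\label{app:def}

This appendix only compares our formulation with that of \cite{safemac}. The
proofs are in Appendices~\ref{app:greedy}--\ref{app:safemac}.

\mypar{Operators}
The \goose operators start from $T_0=S$. The set $T_n$ consists of the points
that have a $\psi$-witness in $T_{n-1}$ and either lie in $S$ or are joined to
$S$ by a path of such points. Adding points along these paths shows that
$T_n\subseteq\cl_\psi(S)$. A witness for any point is also a witness for
itself, so $T_1$ retains all witnesses in $S$. It follows that
$T_1\subseteq T_2\subseteq\cdots$ and that nothing can be added to
$S\cup\lim T_n$. This set is therefore $\cl_\psi(S)$.

Thus $P^i$ and $U^i$ are the sets $S^{p,i}$ and $S^{u,i}$ of \cite{safemac}. As
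in their Section~3, paths must pass through certified points. The formulas in
their Appendix~A.2 omit this restriction, which safe travel requires.

\mypar{Algorithm}
Where their pseudocode and their text differ, we follow the text and proofs.
Each agent's pessimistic set starts from its own location. The loop continues
while \emph{some} agent covers an undecided point. The quantity $w$ includes
the factor $C_D$; leaving it out amounts to using the tolerance
$C_D\epsilon_\rho$. One pass of their loop may contain both a constraint round
and a density round, and each advances $t$, as in Algorithm~\ref{alg}.

Our proofs use the intervals only through \eqref{eq:width} and $E$. They remain
valid if the intervals are not intersected over time, or if $l^q$ is raised to
$0$ at the starting locations, as in \cite{goose}.

\section{Greedy coverage bound}\label{app:greedy}

From here on we assume $E$.

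\begin{lemma}\label{lem:greedy}
Let $X=\greedy(B,S)$ and $a_i=|D^{i-}|/|V|\le C_D$. For every $Y\subseteq S$
with $|Y|\le|B|$,
\[
F(X;\rho,S)\ge(1-1/e)F(Y;\rho,S)-\sum_{i\in B}a_i\omega_i.
\]
\end{lemma}

\begin{proof}
Let $G=F(\cdot\,;u^\rho,S)$. Its weights are nonnegative because
$u^\rho\ge\rho\ge0$. If $X'$ is the set chosen so far, the uncovered points of
$D(Y)\cap S$ have total weight at least the gap $G(Y)-G(X')$. Some location in
$Y$ covers a $1/|B|$ share of this weight, and the greedy choice gains at least
as much. After $|B|$ steps the gap is at most $(1-1/|B|)^{|B|}G(Y)$. Hence
\[
G(X)\ge(1-1/e)G(Y)\ge(1-1/e)F(Y;\rho,S).
\]
The cells partition $D(X)\cap S$, and $u^\rho-\rho\le\omega_i$ on $D^{i-}$.
So $G(X)-F(X;\rho,S)\le\sum_{i\in B}a_i\omega_i$.
\end{proof}

\section{Confidence width bound}

\begin{lemma}\label{lem:budget}
In each of the first $n$ rounds in which $f$ is measured, mark at most $m$ of
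the measurements. Let $W_j$ be the sum of their squared widths at the start of
the $j$th such round. Then
\[
\sum_{j=1}^nW_j\le\frac{8m\beta^f_n\gamma^f_{Nn}}{\log(1+m\sigma_f^{-2})}.
\]
\end{lemma}

\begin{proof}
Write the sum of $s_{j-1}^2$ over the marked measurements of round $j$ as
$m\tau_j$. Then $\tau_j\in[0,1]$, and $W_j\le4\beta_n^fm\tau_j$ by
\eqref{eq:width}. Let $\Sigma_j$ be the matrix of $k_{j-1}$ at all locations
measured in round $j$, so that $\operatorname{tr}\Sigma_j\ge m\tau_j$. By the
Schur complement formula and the definition of $k_{j-1}$, round $j$ multiplies
$\det(I+\sigma_f^{-2}K)$ by $\det(I+\sigma_f^{-2}\Sigma_j)$. Therefore
\[
e^{2\gamma^f_{Nn}}\ge\prod_{j=1}^n\det(I+\sigma_f^{-2}\Sigma_j)
\ge\prod_{j=1}^n(1+m\sigma_f^{-2}\tau_j)
\ge(1+m\sigma_f^{-2})^{\sum_j\tau_j}.
\]
The second step uses $\det(I+H)\ge1+\operatorname{tr}H$ for positive
semidefinite $H$, and the third is Bernoulli's inequality. Taking logarithms
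bounds $\sum_j\tau_j$ and gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:macopt} (\macopt)}\label{app:macopt}

The cells are disjoint, so $\sum_ia_i^2\le C_D\sum_ia_i\le C_D$. By
Lemma~\ref{lem:greedy} and Cauchy--Schwarz, the regret of round $t$ is at most
$\sum_ia_i\omega_i\le(C_DW_t)^{1/2}$, where $W_t=\sum_i\omega_i^2$. The total
is at most $(C_DT\sum_tW_t)^{1/2}$, and Lemma~\ref{lem:budget} with $m=N$ gives
the bound. (If $T$ is the stopping round, let the agents measure anyway. This
does not affect $X_1,\dots,X_T$.)

A round that does not stop has $\epsilon_\rho^2<w^2\le C_D^2NW_t$. By
Lemma~\ref{lem:budget}, $t_\rho^\star$ such rounds would contradict
\eqref{eq:tstar}. In the stopping round, the error term in
Lemma~\ref{lem:greedy} is at most $w\le\epsilon_\rho$. \qed

\section{Proof of Theorem~\ref{thm:safemac} (\safemac)}\label{app:safemac}

\mypar{Step 1: the agents are safe}
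At all times,
\begin{equation}\label{eq:sandwich}
x_0^i\in P^i\subseteq\bar R^i_0
\qquad\text{and}\qquad
\bar R^i_{\epsilon_q}\subseteq U^i.
\end{equation}
This holds initially. Each update preserves it, because $l^q\le q\le u^q$ gives
\[
\cl_{l^q}(P^i)\subseteq\cl_q(\bar R^i_0)=\bar R^i_0
\qquad\text{and}\qquad
\cl_{q-\epsilon_q}(\{x_0^i\})\subseteq\cl_{u^q-\epsilon_q}(P^i).
\]
Every point $v\ne x_0^i$ of $\bar R_0^i$ has a $q$-witness $z$, so
$q(v)\ge q(z)-L_q\,d(v,z)\ge0$. Hence the set $\bigcup_jP^j$ is safe, and it
only grows.

Agent $i$ measures only in $A^i$. This set is either $P^i$ or a union of
connected sets $P^j$ linked by overlaps, one of which is $P^i$. So it is
connected and contains $x_0^i$. The agent can therefore travel between its
measurement locations without leaving $\bigcup_jP^j$.

\mypar{Step 2: every constraint round after the first takes a measurement}
In a constraint round, some agent $i$ has a goal in $U^B\setminus A^i$, where
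$B$ is its batch. So $\mathrm{SE}(j)$ is run for some $j$ with $P^j\ne U^j$.
The previous constraint round set
\[
P^j=\cl_{l^q}(P'),\qquad U^j=P^j\cup\cl_{u^q-\epsilon_q}(P')
\]
for some $P'\subseteq P^j$, and $l^q,u^q$ have not changed since. Build
$\cl_{u^q-\epsilon_q}(P')$ one vertex at a time, and let $v$ be the first
vertex added that lies outside $P^j$. The neighbor and the witness $z$ used to
add $v$ both lie in $P^j$. Since $v$ has a neighbor in
$P^j=\cl_{l^q}(P^j)$ but lies outside it, $v$ has no $l^q$-witness in $P^j$.
Thus $v$ is a target, and
\[
l^q(z)<L_q\,d(v,z)\le u^q(z)-\epsilon_q.
\]
So $z$ is an expander, and $\mathrm{SE}(j)$ takes a measurement.

\mypar{Step 3: the algorithm stops in time}
If $w\le\epsilon_\rho$, the algorithm either stops or sets a goal outside
$A^i$. Every density round therefore has
$\epsilon_\rho^2<w^2\le C_D^2N\sum_i\omega_i^2$. Every constraint measurement
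is taken at an expander, so its width exceeds $\epsilon_q$. Apply
Lemma~\ref{lem:budget} with $m=N$ for $\rho$ and with $m=1$ for $q$. If the
respective function is measured in at least $n\ge1$ rounds, then
\[
n\epsilon_\rho^2<
\frac{8C_D^2N^2\beta^\rho_n\gamma^\rho_{Nn}}{\log(1+N\sigma_\rho^{-2})},
\qquad\text{respectively}\qquad
n\epsilon_q^2<\frac{8\beta^q_n\gamma^q_{Nn}}{\log(1+\sigma_q^{-2})}.
\]
By \eqref{eq:tstar}, at most $t_\rho^\star-1$ rounds measure $\rho$ and at most
$t_q^\star-1$ measure $q$. By Step~2, the only other possible rounds are the
first constraint round and the stopping round. So the algorithm stops in a
round $t\le t_q^\star+t_\rho^\star$.

\mypar{Step 4: the output is near-optimal}
By \eqref{eq:sandwich}, each $B'\in\mathcal B$ is contained in some
$B\in\mathcal B_t$, and then $\bar R_{\epsilon_q}(X_0^{B'})\subseteq U^B$. Let
$Y^B$ be the union of the sets $X_\star^{B'}$ over all such $B'\subseteq B$.
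Then $Y^B\subseteq U^B$ and $|Y^B|\le|B|$. The regions
$\bar R_{\epsilon_q}(X_0^{B'})$ are pairwise disjoint and $\rho\ge0$, so
$\sum_BF(Y^B;\rho,U^B)\ge\OPT$.

In the stopping round, $w\le\epsilon_\rho$ and
$D(X_t^B)\cap U^B\subseteq\bigcup_{i\in B}A^i=\bigcup_{i\in B}P^i
\subseteq\bar R_0(X_0^B)$. Summing Lemma~\ref{lem:greedy} over
$B\in\mathcal B_t$ gives
\begin{align*}
\sum_BF\bigl(X_t^B;\rho,\bar R_0(X_0^B)\bigr)
&\ge\sum_BF(X_t^B;\rho,U^B)\\
&\ge\Bigl(1-\frac1e\Bigr)\sum_BF(Y^B;\rho,U^B)-w
\ \ge\ \Bigl(1-\frac1e\Bigr)\OPT-\epsilon_\rho,
\end{align*}
which is \eqref{eq:main}. \qed

\end{document}
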